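# Stability of Decomposability in Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic equations of multistage stochastic optimization rest on decomposability: a decision maker who switches from one feasible policy to another remains feasible. We ask what is left if a switch is feasible only after a correction of size $\varepsilon$.

The usual value functions can then be wrong by a constant. We prove that there are nevertheless pathwise constraints, independent of the objective, whose dynamic equations approximate the problem. For $T$ periods and decisions in $[0,1]^d$, the worst error over Lipschitz objectives has order $T\bigl(\varepsilon+s\log(1+1/s)\bigr)$, where $s=d\varepsilon/\log(T+1)$. The upper bound holds for every stochastic process. It is sharp, up to universal constants, for every process with continuous conditional distributions.

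An approximate verification theorem follows. We also find the sharp order for each finite scenario tree, for convex classes of policies and for discounted problems with infinite horizon.

**Classification:** 90C15, 90C39, 28B20, 39B82

## 1 Introduction

A multistage stochastic program minimizes an expectation over a class of nonanticipative policies. Solving it by backward induction requires interchanging infima and expectations, which is a condition on the class. Dommel and Pichler [4] make this dependence explicit. They define value functions for Hölder continuous objectives and a general class of policies. Their dynamic relations are inequalities, and they invoke decomposability to obtain equations and a martingale characterization of optimal policies.

This paper asks whether that hypothesis is stable. Suppose that every switch between two feasible policies can be repaired at expected cost at most $\varepsilon$. Is the problem close to one which satisfies the dynamic equations exactly, and how close?

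The exact case is well understood. Hiai and Umegaki [8, Theorem 3.1] identify the closed decomposable subsets of $L^1$ with the sets of selections of multifunctions. Interchange theorems are given by Rockafellar and Wets [13, Theorem 14.60] and Shapiro [14]. Giner [7] and Chancelier, De Lara and Tran [2] give necessary and sufficient conditions. We know of no earlier estimate for classes which are only nearly decomposable, even in one period.

Our central result determines the modulus of stability simultaneously in the repair cost, the horizon and the dimension. In one period it has order $d\varepsilon\log(1+1/(d\varepsilon))$, so there is no linear estimate. Adding up one-period bounds does not give the right answer for $T$ periods: the logarithmic term is smaller by a factor of order $\log T$. On a scenario tree with $N$ scenarios a linear estimate does hold, and its best constant has order $T+\log N$.

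The closest quantitative result is the theorem of Kalton and Roberts [10] on nearly additive set functions. Later work, as Feige, Feldman and Talgam-Cohen [6] and Ho and Kania [9], improves the constants. In our terms these papers concern functionals of binary decisions in a single stage. We use the theorem of Kalton and Roberts as a tool and extend it to many decisions and many stages.

Three further ideas are borrowed. Repeated exchanges between independent samples are the recombination dynamics of Rabani, Rabinovich and Sinclair [11], and we condition on the samples as Caputo, Labbé and Lacoin [1] do. The constraints are extracted by a finite form of Ekeland's principle [5]. Our main example adapts the entropy constructions known from quasi-linear maps and approximately convex sets, cf. Ribe [12] and Dilworth, Howard and Roberts [3].

**Outline.** Section 2 formulates the question. Section 3 treats functionals on finite trees. Section 4 contains the main theorem and its consequences for the value process. Scenario trees, convex classes and discounting are the subject of Section 5.

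## 2 Mathematical setting

### 2.1 Informal description

Backward induction solves nested problems of the form

$$\min_{u_0\in F_0}\mathbb E_{X_1}\min_{u_1\in F_1(X_{:1})}\cdots\ \mathbb E_{X_T}\min_{u_T\in F_T(X_{:T})}v(X,u_0,\dots,u_T),\tag{2.1}$$

where $X_{:t}=(X_0,\dots,X_t)$. Given a nearly decomposable class $\mathcal U$, we look for sets $F_t$ such that (2.1) is close to $\inf_{U\in\mathcal U}\mathbb E\,v(X,U)$ for all Lipschitz objectives at once. There are three difficulties.

1. The natural candidate for $F_t$ collects all decisions which some feasible policy takes. It is too large.
2. Repair costs accumulate, and assembling a policy from its pathwise decisions takes arbitrarily many switches.
3. One switch at a random time acts on many stages, so the stages share one repair budget.

### 2.2 Mathematical exposition

Let $X=(X_0,\dots,X_T)$ be a real-valued process with $X_0$ constant and $T\ge1$. Put $\mathcal F_t=\sigma(X_{:t})$ and $n=T+1$. The decision at stage $t$ belongs to a compact metric space $(E_t,\rho_t)$. A *policy* is an adapted process $U$ with $U_t\in E_t$, and a *class* is a nonempty set of policies. We use the distance

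$$D(U,W)=\mathbb E\sum_{t=0}^T\rho_t(U_t,W_t)$$

and write $D_H$ for the associated Hausdorff distance of classes. Logarithms are natural.

**Definition 2.1 (Defect).** For a stopping time $\tau$ with values in $\{0,\dots,T+1\}$, the policy $U\oplus_\tau U'$ equals $U_t$ for $t<\tau$ and $U'_t$ for $t\ge\tau$. The *defect* of a class is

$$\operatorname{def}(\mathcal U)=\sup\bigl\{D(U\oplus_\tau U',\mathcal U): U,U'\in\mathcal U,\ \tau\text{ a stopping time}\bigr\}.$$

**Definition 2.2 (Pathwise classes and gap).** Let $F_t(x_{:t})\subset E_t$ be nonempty closed sets such that $x_{:t}\mapsto\rho_t(a,F_t(x_{:t}))$ is Borel for every $a\in E_t$. The class

$$\mathcal S_F=\{U: U_t\in F_t(X_{:t})\text{ a.s. for all }t\}$$

is called *pathwise*. The *gap* of a class is $\operatorname{gap}(\mathcal U)=\inf_F D_H(\mathcal U,\mathcal S_F)$.

By measurable selection of nearest points,

$$D(W,\mathcal S_F)=\mathbb E\sum_t\rho_t\bigl(W_t,F_t(X_{:t})\bigr),\tag{2.2}$$

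and the distance is attained.

Defect zero is the nonanticipative form of decomposability. Pathwise classes are closed under switching, so the triangle inequality gives $\operatorname{def}(\mathcal U)\le3\operatorname{gap}(\mathcal U)$. A small defect is thus necessary for a small gap. Our subject is the converse.

*Remark 2.3.* As in [4, Section 4.1], the admissible continuations do not depend on earlier decisions. Controlled states can be included in the objective. Without some such restriction the question is void: for $E_0=[0,1]$, take a dense sequence in $\mathcal U$ and perturb its initial decisions to be distinct. The initial decision then identifies the policy, and constraints depending on $u_0$ can prescribe the rest.

### 2.3 Relation to the multistage problem

We consider bounded Borel objectives with

$$|v(x,u)-v(x,u')|\le L\Bigl(\sum_t\rho_t(u_t,u'_t)\Bigr)^{\alpha},\qquad 0<\alpha\le1,\tag{2.3}$$

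and put $\operatorname{val}_v(\mathcal U)=\inf_{U\in\mathcal U}\mathbb E\,v(X,U)$.

**Proposition 2.4.** *For any two classes, $|\operatorname{val}_v(\mathcal U)-\operatorname{val}_v(\mathcal V)|\le L\,D_H(\mathcal U,\mathcal V)^\alpha$. The supremum of the left side over all objectives with $L=\alpha=1$ equals $D_H(\mathcal U,\mathcal V)$.*

*Proof.* Jensen's inequality gives $\mathbb E|v(X,U)-v(X,W)|\le L\,D(U,W)^\alpha$, and the estimate follows. By the Doob–Dynkin lemma every policy has the form $W_t=w_t(X_{:t})$. The objective $v(x,u)=\sum_t\rho_t(u_t,w_t(x_{:t}))$ has $\operatorname{val}_v(\mathcal U)=D(W,\mathcal U)$. Now let $W$ range over $\mathcal U\cup\mathcal V$. ∎

The gap is therefore the best accuracy with which one nested problem (2.1) reproduces the optimal values of all 1-Lipschitz objectives.

**Example 2.5 (The essential infimum is unstable).** Let $T=1$, let $X_1$ be uniform, and let $E_t=[0,1]$. The class $\mathcal U=\{U:U_0=0,\ \mathbb E\,U_1\le\varepsilon\}$, $0<\varepsilon\le1$, has defect at most $\varepsilon$, because halving repairs any switch. For $v=-u_1$,

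$$\inf_{U\in\mathcal U}\mathbb E\,v(X,U)=-\varepsilon,\qquad\text{but}\qquad\mathbb E\operatorname*{ess\,inf}_{U\in\mathcal U}v(X,U)=-1 .$$

The essential infimum corresponds to $F_1=[0,1]$, while a good approximation is $F_1=\{0\}$.

We shall use the defect through the following inequality.

**Lemma 2.6 (Exchange inequality).** *Let $\operatorname{def}(\mathcal U)\le\varepsilon$ and $\Phi=D(\cdot,\mathcal U)$. For all policies $W,W'$ and all stopping times $\tau$,*

$$|\Phi(W\oplus_\tau W')+\Phi(W'\oplus_\tau W)-\Phi(W)-\Phi(W')|\le2\varepsilon .$$

*Proof.* For $U,U'\in\mathcal U$,

$$D(W\oplus_\tau W',U\oplus_\tau U')+D(W'\oplus_\tau W,U'\oplus_\tau U)=D(W,U)+D(W',U').$$

Both $U\oplus_\tau U'$ and $U'\oplus_\tau U$ have distance at most $\varepsilon$ from $\mathcal U$. Taking infima gives one inequality. The other follows because exchanging twice restores $(W,W')$. ∎

## 3 Functionals on scenario trees

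Consider a finite rooted tree with node set $I=I_0\cup\dots\cup I_T$, where $I_t$ holds the nodes of stage $t$. Each node $i$ has a set $K_i$ of at most $k$ decisions. A *word* is an element of $K=\prod_iK_i$. For $A\subset I$, the word $[w,w']_A$ equals $w'$ on $A$ and $w$ elsewhere.

A function on $K$ is *separable* if it has the form $\sum_ig_i(w_i)$. For $\Phi\colon K\to\mathbb R$, let $M(\Phi)$ be the uniform distance from $\Phi$ to the separable functions, and put

$$e_\Phi(A)=\max_{w,w'}\bigl|\Phi([w,w']_A)+\Phi([w',w]_A)-\Phi(w)-\Phi(w')\bigr|.$$

Adding a separable function to $\Phi$ does not change $e_\Phi$.

A *forward set* contains all descendants of each of its nodes. Forward sets correspond to stopping times. An *antichain* contains no node together with one of its descendants. We write $\pi(\Phi)$ for the integral of $\Phi$ under a distribution $\pi$ on $K$.

### 3.1 Exchanges and recombination

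**Lemma 3.1.**

*(i) If $w$ and $w'$ agree outside $A$, then for every word $z$,*
$$\bigl|\Phi([z,w]_A)-\Phi([z,w']_A)-\Phi(w)+\Phi(w')\bigr|\le e_\Phi(A).$$

*(ii) If $e_\Phi\le\kappa$ on forward sets, then $e_\Phi\le2\kappa$ on antichains.*

*(iii) There are distributions $\pi^+,\pi^-$ on $K$ with the same marginal at every node and $\pi^+(\Phi)-\pi^-(\Phi)=2M(\Phi)$.*

*(iv) Let $\mathcal P$ be the partition of $I$ generated by $A_1,\dots,A_m$, and let $\pi_{\mathcal P}$ be the product of the marginals of $\pi$ on its cells. Then $|\pi_{\mathcal P}(\Phi)-\pi(\Phi)|\le\frac12\sum_je_\Phi(A_j)$.*

*Proof.* (i) Exchanging $w$ and $[z,w']_A$ on $A$ produces $w'$ and $[z,w]_A$.

(ii) Let $B$ consist of the antichain $A$ and its descendants. Both $B$ and $B\setminus A$ are forward sets. Exchanging on one and then on the other is an exchange on $A$.

(iii) We may assume $M(\Phi)>0$. The Hahn–Banach theorem gives a signed measure $\nu$ of norm one which annihilates the separable functions and has $\nu(\Phi)=M(\Phi)$. Constants are separable, so the positive and negative parts of $\nu$ have mass $1/2$ each. Take $\pi^\pm=2\nu^\pm$.

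(iv) If $W,W'$ are independent with law $\pi$, then $[W,W']_A$ and $[W',W]_A$ both have law $\pi|_A\otimes\pi|_{I\setminus A}$. Passing to this law thus changes the integral by at most $e_\Phi(A)/2$. Doing so successively for $A_1,\dots,A_m$ leads to $\pi_{\mathcal P}$. ∎

We recall the following result of Kalton and Roberts [10]. The better constant in [9] would affect only our numerical constants.

**Theorem 3.2 (Kalton–Roberts).** *Let $f$ be a real function on the subsets of a finite set with $f(\emptyset)=0$ and $|f(A\cup B)-f(A)-f(B)|\le\beta$ for disjoint $A,B$. Then there is an additive set function $\mu$ with $|f-\mu|\le45\beta$.*

**Lemma 3.3.** *Let $\Psi$ be a function on $\prod_{i\in J}K_i$ with $e_\Psi(A)\le\theta$ for all $A\subset J$. Let $Y,Y'$ be random words such that, for every $i\in J$, the laws of $Y_i$ and $Y'_i$ agree and $P(Y_i\ne Y'_i)\le1/2$. Then*

$$\mathbb E\,\Psi(Y)-\mathbb E\,\Psi(Y')\le M(\Psi)+135\,\theta .$$

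*Proof.* Subtracting a separable function changes neither side, so assume $|\Psi|\le M:=M(\Psi)$. Define

$$f(A)=\max\{\Psi(w)-\Psi(w'): w=w'\text{ outside }A\}\in[0,2M].$$

Let $A,B$ be disjoint. Changing a word first on $A$ and then on $B$ shows $f(A\cup B)\le f(A)+f(B)$. By Lemma 3.1(i), an optimal change on $A$ gains at least $f(A)-\theta$ whatever the decisions outside $A$ are, and likewise for $B$. Hence $f(A\cup B)\ge f(A)+f(B)-2\theta$.

Theorem 3.2 gives an additive $\mu$ with $|f-\mu|\le90\theta$. Put $Z=\{i:Y_i\ne Y'_i\}$ and $J^+=\{i:\mu(\{i\})>0\}$. Then

$$\mathbb E\,\Psi(Y)-\mathbb E\,\Psi(Y')\le\mathbb E f(Z)\le\tfrac12\mu(J^+)+90\theta\le\tfrac12(2M+90\theta)+90\theta.\qquad∎$$

### 3.2 Approximation by separable functions

The next bound does not depend on the number of nodes.

**Theorem 3.4.** *Suppose that $e_\Phi\le\kappa$ on forward sets, and put $r=\lceil\log(2k)/\log n\rceil$. Then*

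$$M(\Phi)\le4n(r+70)\,\kappa .$$

*Proof.* Put $\theta=2\kappa$, so that $e_\Phi\le\theta$ on antichains.

*Step 1: separating the stages.* Fix a word $o$. Define $\Phi_t(w)=\Phi([o,w]_{I_t})-\Phi(o)$, a function of the decisions at stage $t$, and $\bar\Phi=\Phi(o)+\sum_t\Phi_t$. Change $o$ into $w$ one stage at a time. Each $I_t$ is an antichain, so Lemma 3.1(i) gives

$$|\Phi-\bar\Phi|\le n\theta.\tag{3.1}$$

Moreover, $e_{\Phi_t}(A)\le\theta$ for all $A\subset I_t$.

Put $M_t=M(\Phi_t)$. Choose $\pi_t^\pm$ for $\Phi_t$ by Lemma 3.1(iii), and let $\pi^\pm=\bigotimes_t\pi_t^\pm$. These two laws have a common marginal $\pi_i$ at each node, and $\pi^+(\bar\Phi)-\pi^-(\bar\Phi)=2\sum_tM_t$. If a partition $\mathcal P$ is generated by $m$ antichains, then (3.1) and Lemma 3.1(iv), applied to $\Phi$, yield

$$2\sum_tM_t\le\pi^+_{\mathcal P}(\bar\Phi)-\pi^-_{\mathcal P}(\bar\Phi)+(m+4n)\theta.\tag{3.2}$$

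*Step 2: a random partition.* Color the tree with $2n$ colors, stage by stage. Given the earlier stages, the nodes of stage $t$ choose independently and uniformly among the $2n-t$ colors not used by their ancestors. Each color class is an antichain.

Make $r$ independent colorings, and let $c(i)\in\{1,\dots,2n\}^r$ be the color vector of node $i$. The level sets of $c$ form a partition $\mathcal P$ generated by $m=2nr$ antichains.

For every color vector $b$ and each sign, draw a word $W^{\pm,b}$ with law $\pi^\pm$. These words are independent of each other and of $c$. Put $Y_i^\pm=W_i^{\pm,c(i)}$. Given $c$, the word $Y^\pm$ has law $\pi_{\mathcal P}^\pm$. Averaging (3.2) gives

$$2\sum_tM_t\le\sum_t\bigl(\mathbb E\,\Phi_t(Y^+)-\mathbb E\,\Phi_t(Y^-)\bigr)+(2r+4)n\theta.\tag{3.3}$$

*Step 3: coupling at one stage.* Fix $t$. Condition on all sampled words and on all colors before stage $t$. The vectors $c(i)$, $i\in I_t$, are then independent and uniform on sets $C_i$ with $|C_i|=(2n-t)^r\ge n^r\ge2k$. For each sign, $(Y_i^\pm)_{i\in I_t}$ therefore has the conditional law $\bigotimes_{i\in I_t}p_i^\pm$, where

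$$p_i^\pm(a)=\frac{\#\{b\in C_i:W_i^{\pm,b}=a\}}{|C_i|}.$$

The sets $C_i$ depend on the colors only. Given the colors, $p_i^+(a)$ and $p_i^-(a)$ are independent, with mean $\pi_i(a)$ and variance at most $\pi_i(a)/(2k)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\frac12\sum_{a\in K_i}|p_i^+(a)-p_i^-(a)|\le\frac12\sum_{a\in K_i}\sqrt{\pi_i(a)/k}\le\frac12 .$$

Couple $p_i^+$ and $p_i^-$ maximally, independently over $i\in I_t$. This is a coupling of the stage-$t$ parts of $Y^+$ and $Y^-$ in which each coordinate differs with probability at most $1/2$. Both parts have the marginals $\pi_i$. By Lemma 3.3, the $t$-th summand on the right of (3.3) is at most $M_t+135\theta$.

It follows that $\sum_tM_t\le(2r+139)n\theta$. Together with (3.1), we get $M(\Phi)\le(2r+140)n\theta$. ∎

## 4 The modulus of stability

We now state the main result. Put $\psi(s)=s\log(1+1/s)$. This function is increasing, concave and bounded by one.

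**Theorem 4.1 (Stability of decomposability).** *Let $E_t=[0,1]^d$ with the maximum norm, let $0<\varepsilon\le1$, and put*

$$\Delta(\varepsilon)=\sup\{\operatorname{gap}(\mathcal U):\operatorname{def}(\mathcal U)\le\varepsilon\},\qquad s=\frac{d\,\varepsilon}{\log(T+1)}.$$

*There are universal constants $c,C>0$ with the following properties.*

*(i) For every process $X$, we have $\Delta(\varepsilon)\le C\,T\bigl(\varepsilon+\psi(s)\bigr)$.*

*(ii) If the conditional law of $X_t$ given $\mathcal F_{t-1}$ is almost surely atomless for each $t\ge1$, then $\Delta(\varepsilon)\ge c\,T\bigl(\varepsilon+\psi(s)\bigr)$.*

### 4.1 Existence of pathwise constraints

The upper bound holds for general decision spaces. An $\eta$-net is a subset within distance $\eta$ of every point.

**Theorem 4.2.** *Suppose that each $E_t$ has an $\eta$-net $K_t$ with at most $k$ points, where $\eta\ge0$. If $\operatorname{def}(\mathcal U)\le\varepsilon$, then there are constraints $F_t\subset K_t$ with*

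$$D_H(\mathcal U,\mathcal S_F)\le3n\eta+32\,n\,\varepsilon\Bigl(\Bigl\lceil\frac{\log 2k}{\log n}\Bigr\rceil+70\Bigr).$$

*Proof.* Let $\Phi=D(\cdot,\mathcal U)$ and $M=8n(r+70)\varepsilon$, with $r$ as in Theorem 3.4. Let $\mathcal K$ be the class of policies with values in the nets.

*Step 1: an integral approximation.* We claim that there are a constant $c_0$ and bounded $\mathcal F_t$-measurable random variables $g_t(a)$, $a\in K_t$, such that

$$|\Phi(W)-G(W)|\le M\quad\text{for all }W\in\mathcal K,\qquad\text{where }G(W)=c_0+\mathbb E\sum_tg_t(W_t).\tag{4.1}$$

Consider a filtration of finite algebras $\mathcal G_t\subset\mathcal F_t$. Its atoms of positive probability form a tree, whose words are the $\mathcal G$-adapted members of $\mathcal K$. By Lemma 2.6, Theorem 3.4 applies with $\kappa=2\varepsilon$. It gives a separable $G'$ with $|\Phi-G'|\le M$ on these words. Put

$$G''(w)=\min_{w'}\bigl(G'(w')+D(w,w')\bigr).$$

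Since $\Phi$ is 1-Lipschitz, $\Phi-M\le G''\le G'\le\Phi+M$. The minimum splits over the nodes. So $G''$ is separable, and its summand at a node $i$ is Lipschitz with constant $P(i)$.

Fix a deterministic policy $o\in\mathcal K$. Then $G''$ has the form in (4.1) with $g_t(o_t)=0$, $|g_t(a)|\le\operatorname{diam}E_t$ and $|c_0-\Phi(o)|\le M$. These bounds do not depend on $\mathcal G$.

The finite filtrations are directed by refinement. Along a subnet, $c_0$ converges and each $g_t(a)$ converges weak* in $L^\infty(\mathcal F_t)$. Every $W\in\mathcal K$ is adapted to all sufficiently fine $\mathcal G$, and

$$\mathbb E\,g_t(W_t)=\sum_{a\in K_t}\mathbb E\bigl[g_t(a)\mathbf 1_{\{W_t=a\}}\bigr]$$

passes to the limit. This proves (4.1).

*Step 2: the constraints.* Define

$$F_t=\bigl\{a\in K_t: g_t(a)\le g_t(b)+\tfrac12\rho_t(a,b)\text{ for all }b\in K_t\bigr\}.$$

By the Doob–Dynkin lemma, $F_t$ is a Borel function of $X_{:t}$. For any $a_0\in K_t$, the triangle inequality shows that each minimizer of $g_t(\cdot)+\frac12\rho_t(a_0,\cdot)$ belongs to $F_t$. In particular, $F_t$ is nonempty.

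For $U\in\mathcal U$, let $\hat U\in\mathcal K$ be its rounding to the nets. Then $D(U,\hat U)\le n\eta$, and so $G(\hat U)\le M+n\eta$. Let $W_t$ be the first minimizer of $g_t(\cdot)+\frac12\rho_t(\hat U_t,\cdot)$ in a fixed ordering of $K_t$. Then $W\in\mathcal S_F$ and

$$\tfrac12D(\hat U,W)\le G(\hat U)-G(W)\le2M+n\eta,$$

because $G\ge-M$. Thus $D(U,\mathcal S_F)\le4M+3n\eta$.

Conversely, let $W\in\mathcal S_F$. For every $U\in\mathcal U$, the definition of $F$ gives

$$\Phi(W)-M\le G(W)\le G(\hat U)+\tfrac12D(W,\hat U)\le M+\tfrac32n\eta+\tfrac12D(W,U).$$

Taking the infimum over $U$ yields $\Phi(W)\le4M+3n\eta$. Hence (4.1), for any value of $M$, implies

$$D_H(\mathcal U,\mathcal S_F)\le4M+3n\eta.\tag{4.2}$$

This is the assertion. ∎

*Proof of Theorem 4.1(i).* If $s\ge1$, use $\operatorname{gap}(\mathcal U)\le n$ and $\psi(s)\ge\log2$. Otherwise put $m=\lceil1/s\rceil\le1+1/s$. The cube has an $(s/2)$-net with $k=m^d$ points, and

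$$\varepsilon\Bigl\lceil\frac{\log 2k}{\log n}\Bigr\rceil\le2\varepsilon+s\log m\le2\varepsilon+\psi(s).$$

Since $s\le\psi(s)/\log2$, Theorem 4.2 gives the bound. ∎

### 4.2 Sharpness

The two terms in Theorem 4.1 come from different examples. The first couples neighboring stages.

**Lemma 4.3.** *Let $E_t=[0,1]^d$ and $0<\varepsilon\le1$. For every process $X$ there is a convex class with defect at most $\varepsilon$ and gap at least $T\varepsilon/6$.*

*Proof.* Let $\mathcal U$ consist of the policies $U_t=(Y_t,0,\dots,0)$ with $Y_t\ge0$ and $Y_{t-1}+Y_t\le\varepsilon$. Setting the decision at time $\tau$ to zero repairs a switch, at cost at most $\varepsilon$.

Let $\delta=D_H(\mathcal U,\mathcal S_F)$. The two policies whose first coordinates alternate between $0$ and $\varepsilon$ belong to $\mathcal U$. By (2.2), the constant policy $W_t=(\varepsilon,0,\dots,0)$ has $D(W,\mathcal S_F)\le2\delta$. Hence

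$$3\delta\ge D(W,\mathcal U)\ge\lfloor n/2\rfloor\varepsilon\ge T\varepsilon/2.\qquad∎$$

In the second example the decision maker chooses one of $k$ modes at each stage. The mode has to be forecast one stage earlier, and a poor forecast forces a displacement of the decision.

**Definition 4.4.** A *$(k,\eta)$-frame* in a metric space $E$ consists of 1-Lipschitz maps $a_j\colon[0,\eta]\to E$ and 2-Lipschitz functions $\ell_j\colon E\to\mathbb R$, $j\in\mathbb Z_k$, such that

$$\ell_j(a_j(y))=y\qquad\text{and}\qquad\ell_j(a_l(y))\ge\eta\quad\text{for }l\ne j.$$

**Proposition 4.5.** *Let $k\ge3$, $\lambda>0$ and $\eta=\lambda\log k$. Suppose that, for each $t\ge1$, the space $E_t$ has a $(k,\eta)$-frame and there is an $\mathcal F_t$-measurable $\xi_t$ which is uniform on $\mathbb Z_k$ and independent of $\mathcal F_{t-1}$. Then there is a class with*

$$\operatorname{def}(\mathcal U)\le\lambda(1+\log T)\qquad\text{and}\qquad\operatorname{gap}(\mathcal U)\ge\tfrac14T\lambda\log(k/2).$$

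*If the decision spaces are cubes and the functions $\ell_j$ are affine, the class can be chosen convex.*

*Proof.* We suppress the dependence of the frame on $t$. All policies below have the same initial decision. Let $\mathcal U$ consist of the policies $U_t=a_{J_t}(Y_t)$, $t\ge1$, where $J$ and $Y$ are adapted and

$$\min\{\eta,-\lambda\log q_t(J_t)\}\le Y_t\le\eta\tag{4.3}$$

for some $\mathcal F_{t-1}$-measurable probability vectors $q_t$ on $\mathbb Z_k$.

*The defect.* Let $U,U'\in\mathcal U$ have forecasts $q,q'$, and let $\tau$ be a stopping time. Put $p_t=P(\tau\le t\mid\mathcal F_{t-1})$ and

$$q''_t=(1-p_t)q_t+p_tq'_t,\qquad Z_t=\begin{cases}-\log(1-p_t)&\text{on }\{\tau>t\},\\-\log p_t&\text{on }\{\tau\le t\}.\end{cases}$$

Then $-\log q''_t\le-\log q_t+Z_t$ on $\{\tau>t\}$, and $-\log q''_t\le-\log q'_t+Z_t$ on $\{\tau\le t\}$. In the policy $U\oplus_\tau U'$, raise each displacement by $\lambda Z_t$ and truncate it at $\eta$. The result satisfies (4.3) with the forecast $q''$. The repair costs at most $\lambda\,\mathbb E\sum_{t=1}^Th(p_t)$, where

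$$h(p)=-p\log p-(1-p)\log(1-p).$$

Put $\tilde p_t=P(\tau=t\mid\mathcal F_{t-1})$. On $\{\tau<t\}$ we have $p_t=1$ and $\tilde p_t=0$, and elsewhere $p_t=\tilde p_t$. So $h(p_t)=h(\tilde p_t)$. The inequality $\log x\le x-1$ gives

$$h(p)\le p\log T+p\log\frac1{pT}+p\le p\log T+\frac1T .$$

Since $\sum_t\mathbb E\,\tilde p_t\le1$, the cost is at most $\lambda(1+\log T)$.

*The gap.* Let $\delta=D_H(\mathcal U,\mathcal S_F)$. The policies $U^j_t=a_j(0)$ are feasible, as their mode can be forecast with certainty. Put $W_t^j=a_{j+\xi_t}(0)$. By (2.2),

$$\sum_jD(W^j,\mathcal S_F)=\sum_jD(U^j,\mathcal S_F)\le k\delta .$$

Hence $D(W^j,\mathcal U)\le2\delta$ for some $j$.

The functional $\Lambda(U)=\mathbb E\sum_{t=1}^T\ell_{j+\xi_t}(U_t)$ is 2-Lipschitz and vanishes at $W^j$. For $U\in\mathcal U$ and every $l\in\mathbb Z_k$, Definition 4.4 and (4.3) give

$$\ell_l(U_t)\ge\min\{\eta,-\lambda\log q_t(l)\}\ge-\lambda\log\bigl(q_t(l)+1/k\bigr).$$

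By independence, $\mathbb E\,q_t(j+\xi_t)=1/k$. Jensen's inequality yields $\Lambda\ge T\lambda\log(k/2)$ on $\mathcal U$. Therefore $4\delta\ge T\lambda\log(k/2)$.

*Convexity.* A switch between two convex combinations is a convex combination of switches. Passing to the convex hull thus does not increase the defect. If the $\ell_j$ are affine, the lower bound on $\Lambda$ persists on the hull, and so does the bound on the gap. ∎

**Lemma 4.6.** *An interval of length at least $2k\eta$ has a $(k,\eta)$-frame. The cube $[0,1]^d$ has one if $70\,\eta\,k^{4/d}\le1$, and for $d\ge2$ its functions $\ell_j$ can be chosen affine.*

*Proof.* On an interval starting at $0$, take $a_j(y)=2\eta j+y$ and $\ell_j(u)=|u-2\eta j|$ for $0\le j<k$. This also covers the case $d=1$.

For $d\ge2$ put $m=d-1$. Equip $\mathbb R^m$ with the inner product $\langle z,z'\rangle=\frac1m\sum_iz_iz'_i$ and its norm $|\cdot|$. A ball of radius $\sqrt\eta$ in this norm has volume at most $(2\pi e\eta)^{m/2}$. A maximal $\sqrt\eta$-separated subset of $[0,\frac12]^m$ therefore has at least

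$$(8\pi e\eta)^{-m/2}\ge(70\eta)^{-m/2}\ge k^{2m/d}\ge k$$

points. Choose $k$ such points $z_j$ and put

$$a_j(y)=(z_j,\,|z_j|^2+y),\qquad\ell_j(z,u)=u-2\langle z,z_j\rangle+|z_j|^2 .$$

The maps $a_j$ take values in the cube, and each $\ell_j$ is 2-Lipschitz for the maximum norm. Finally, $\ell_j(a_l(y))=|z_l-z_j|^2+y$. ∎

*Proof of Theorem 4.1(ii).* The conditional distribution function of $X_t$, evaluated at $X_t$, is uniform and independent of $\mathcal F_{t-1}$. So the variables $\xi_t$ of Proposition 4.5 exist for every $k$.

Choose a universal $\sigma_0>0$ such that, for all $0<\sigma\le\sigma_0$, the integer $b=\lfloor\sigma^{-1/5}\rfloor$ satisfies $b\ge4$ and $70\,\sigma\,b^4\log b\le1$. Take

$$\sigma=\min\{s/2,\sigma_0\},\qquad\lambda=\sigma/d,\qquad k=b^d .$$

Then $\eta=\sigma\log b$, and Lemma 4.6 provides a frame. Since $1+\log T\le2\log(T+1)$, the class of Proposition 4.5 has defect at most $\varepsilon$. Its gap is at least

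$$\tfrac18T\sigma\log b\ge c_1T\psi(\sigma)\ge c_2T\psi(s)$$

with universal $c_1,c_2>0$. Here we used $\psi(s/2)\ge\psi(s)/2$ and $\psi\le1$. Lemma 4.3 supplies the term $T\varepsilon$. ∎

### 4.3 The value process and a verification theorem

Fix constraints $F$, an objective satisfying (2.3), and regular conditional laws $P_t(dx_{t+1}\mid x_{:t})$. Define the value functions of (2.1) by $v_T=v$ and

$$V_t(x_{:t},u_{:t-1})=\min_{a\in F_t(x_{:t})}v_t(x_{:t},u_{:t-1},a),\qquad v_t(x_{:t},u_{:t})=\int V_{t+1}(x_{:t+1},u_{:t})\,P_t(dx_{t+1}\mid x_{:t}).$$

Both operations preserve the Hölder bound in the remaining decisions. They also preserve Borel measurability, because the minimum is an infimum over a dense sequence of measurable selections of $F_t$. The value process of a policy is $\boldsymbol V_t^U=V_t(X_{:t},U_{:t-1})$.

**Theorem 4.7 (Verification theorem).** *Let $\delta=D_H(\mathcal U,\mathcal S_F)$.*

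*(i) For every policy $W$ and every stage $t$,*
$$\Bigl|\inf_{U\in\mathcal U}\mathbb E\,v(X,W\oplus_tU)-\mathbb E\,\boldsymbol V_t^W\Bigr|\le L\delta^\alpha .$$

*(ii) For $U\in\mathcal U$, put $R(U)=\mathbb E\,v(X,U)-\operatorname{val}_v(\mathcal U)$ and $Q_t(U)=\mathbb E(v(X,U)\mid\mathcal F_t)-\boldsymbol V_t^U$. Then*
$$R(U)-L\delta^\alpha\le\max_t\mathbb E|Q_t(U)|\le R(U)+4L\delta^\alpha .$$

*Proof.* Let $S\in\mathcal S_F$. By the recursion, the value process of $W\oplus_tS$ from stage $t$ on, followed by the terminal cost, is a submartingale. It is a martingale if $S$ selects minimizers measurably. Thus $\mathbb E\,\boldsymbol V_t^W=\inf_{S\in\mathcal S_F}\mathbb E\,v(X,W\oplus_tS)$. The map $U\mapsto W\oplus_tU$ does not increase distances, so Proposition 2.4 gives (i).

The left inequality in (ii) follows from (i) with $t=0$. For the right one, choose $S\in\mathcal S_F$ with $D(U,S)\le\delta$. The submartingale property gives $Q_t(S)\ge0$ and

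$$\mathbb E\,Q_t(S)\le\mathbb E\,v(X,S)-V_0\le R(U)+2L\delta^\alpha.$$

Finally, the Hölder bounds on $v$ and $V_t$ give $\mathbb E|Q_t(U)-Q_t(S)|\le2L\delta^\alpha$. ∎

Take $F$ from Theorem 4.2. In a class of small defect, a policy is then nearly optimal exactly if its value process stays close to the martingale generated by its cost.

## 5 Specific problem settings

### 5.1 Scenario trees

On a finite tree the gap is linear in the defect. Up to universal factors, the best constant depends neither on the shape of the tree nor on its probabilities.

**Theorem 5.1.** *Suppose that $X$ has $N<\infty$ trajectories, all of positive probability. Let $\Gamma$ be the smallest constant such that $\operatorname{gap}(\mathcal U)\le\Gamma\operatorname{def}(\mathcal U)$ for all classes. For $E_t=[0,1]$,*

$$\max\Bigl\{\frac T6,\ \frac14\log\frac N2\Bigr\}\le\Gamma\le4\bigl(T+2\lceil\log_2N\rceil\bigr).$$

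*The upper bound holds for all compact decision spaces.*

*Proof.* Number the leaves $0,\dots,N-1$ so that the leaves below each node form an interval. Write these numbers with $\lceil\log_2N\rceil$ binary digits. Consider the following $m=T+2\lceil\log_2N\rceil$ forward sets:

- for each $t\ge1$, the nodes of stage at least $t$;
- for each position and each digit, the nodes all of whose leaves have that digit in that position.

These sets separate all nodes. Indeed, let $\sigma$ be the longest common prefix of the leaves below a node. Either $\sigma$ is its only leaf, or its interval contains both $\sigma01\dots1$ and $\sigma10\dots0$. So the constant digits are exactly those of $\sigma$. Membership in the sets thus determines the stage of the node and one of its leaves.

Restrict $\Phi=D(\cdot,\mathcal U)$ to $\eta$-nets, and take $\pi^\pm$ from Lemma 3.1(iii). The partition $\mathcal P$ generated by the forward sets consists of singletons, so $\pi_{\mathcal P}^+=\pi_{\mathcal P}^-$. Lemmas 2.6 and 3.1(iv) give $M(\Phi)\le m\operatorname{def}(\mathcal U)$. The upper bound follows from (4.2) as $\eta\to0$.

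Lemma 4.3 gives $\Gamma\ge T/6$. For the other lower bound we may assume $N\ge3$. Apply Proposition 4.5 to a one-period model with $N$ equally likely outcomes, initial decision $0$, $k=N$ and small $\lambda$. This gives a class $\mathcal U'$ with defect at most $\lambda$ and gap at least $\frac14\lambda\log(N/2)$.

Let $P_i$ be the scenario probabilities of $X$ and $P_*=\min_iP_i$. Transfer $U'\in\mathcal U'$ to the tree by setting $U_t=0$ for $t<T$ and $U_T(i)=U'_1(i)P_*/P_i$. This multiplies distances by $NP_*$, so the image $\mathcal U$ has defect at most $NP_*\lambda$.

The reverse map, given by $U'_0=0$ and $U'_1(i)=\min\{1,U_T(i)P_i/P_*\}$, is Lipschitz with constant $1/(NP_*)$. It maps $\mathcal U$ onto $\mathcal U'$ and pathwise classes to pathwise classes. Hence $\operatorname{gap}(\mathcal U)\ge NP_*\operatorname{gap}(\mathcal U')$. ∎

### 5.2 Convex classes

Convexity removes the logarithm for scalar decisions, but in no higher dimension.

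**Theorem 5.2.** *Let $E_t=[0,1]^d$. For $d\ge2$, Theorem 4.1 remains true if the supremum is restricted to convex classes. For $d=1$, every convex class satisfies*

$$\operatorname{gap}(\mathcal U)\le2(T+1)\operatorname{def}(\mathcal U),$$

*and this order is optimal for every process $X$.*

*Proof.* For $d\ge2$, both classes in the proof of Theorem 4.1(ii) can be chosen convex. Optimality for $d=1$ is Lemma 4.3.

Now let $d=1$, $\varepsilon=\operatorname{def}(\mathcal U)$ and $\zeta>0$. The set $\mathcal U_t=\{U_t:U\in\mathcal U\}$ is convex. If $a,b\in\mathcal U_t$ and $B\in\mathcal F_t$, then $a\mathbf 1_{B^c}+b\mathbf 1_B$ has $L^1$-distance at most $\varepsilon$ from $\mathcal U_t$. To see this, switch at time $t$ on $B$ and never otherwise.

Choose $a,b\in\mathcal U_t$ whose means are within $\zeta$ of the infimum and the supremum over $\mathcal U_t$, respectively. For $u\in\mathcal U_t$, pasting to form $u\vee b$ and $u\wedge a$ gives

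$$\mathbb E(u-b)^+\le\varepsilon+\zeta\qquad\text{and}\qquad\mathbb E(a-u)^+\le\varepsilon+\zeta .$$

With $F_t=[a\wedge b,a\vee b]$, every $U\in\mathcal U$ is therefore within $2n(\varepsilon+\zeta)$ of $\mathcal S_F$.

Conversely, let $W\in\mathcal S_F$. Then $W_t=a+\beta(b-a)$ for an $\mathcal F_t$-measurable $\beta\in[0,1]$. Since $\beta=\int_0^1\mathbf 1_{\{\beta>y\}}\,dy$, the variable $W_t$ is a uniform limit of convex combinations of pastings of $a$ and $b$. So there is $U^t\in\mathcal U$ with $\mathbb E|U_t^t-W_t|\le\varepsilon+\zeta$.

Start with $U^0$. For $t=1,\dots,T$, switch to $U^t$ at time $t$ and repair at cost at most $\varepsilon+\zeta$. Each step adds at most $2(\varepsilon+\zeta)$ to the distance from $W$ on the stages treated so far. Hence $D(W,\mathcal U)\le2n(\varepsilon+\zeta)$. Let $\zeta\to0$. ∎

### 5.3 Discounting and infinite horizon

Let $T=\infty$, $E_t=[0,1]$ and $\rho_t(a,b)=\gamma^t|a-b|$ with $0<\gamma<1$. Discounted sums of uniformly Lipschitz stage costs, as considered in [4, Section 5], are Lipschitz for these metrics. Defect and gap are defined as before, with $\tau=\infty$ allowed.

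**Theorem 5.3.** *Suppose that all conditional laws are atomless, as in Theorem 4.1(ii). Then, as $\varepsilon\to0$,*

$$\sup\{\operatorname{gap}(\mathcal U):\operatorname{def}(\mathcal U)\le\varepsilon\}\ \asymp\ \varepsilon\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)},$$

*with constants depending only on $\gamma$. The upper bound holds for every process.*

*Proof.* Truncate the policies at $H=\lceil\log\varepsilon/\log\gamma\rceil$, which does not increase the defect. Apply Theorem 4.2 with $\eta=\varepsilon$ and $k=\lceil1/\varepsilon\rceil$. Setting $F_t=[0,1]$ for $t>H$ adds at most $\varepsilon/(1-\gamma)$ to the Hausdorff distance. This gives the upper bound.

For the lower bound take

$$H=\Bigl\lfloor\frac{\log\varepsilon}{2\log\gamma}\Bigr\rfloor,\qquad k=\lfloor\varepsilon^{-1/4}\rfloor,\qquad\lambda=\frac{\varepsilon}{1+\log H}.$$

For $t\le H$, the space $E_t$ is isometric to an interval of length at least $\sqrt\varepsilon$. For small $\varepsilon$ this exceeds $2k\lambda\log k$, so Lemma 4.6 provides frames. Proposition 4.5 with horizon $H$ gives a class with defect at most $\varepsilon$ and gap at least $\frac14H\lambda\log(k/2)$, which has the required order.

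Extend its policies by zero. The defect is unchanged. The gap does not decrease, because truncation is nonexpansive and maps pathwise classes to pathwise classes. ∎

## 6 Summary

Decomposability is a stable hypothesis. If a single switch between feasible policies can always be repaired cheaply, then one system of pathwise constraints approximates the problem for all Hölder continuous objectives. Its value process also detects nearly optimal policies. These constraints generally differ from those implicit in the essential infimum.

For Lipschitz objectives we have determined the worst error up to constant factors for continuous processes, for each scenario tree, for convex classes and under discounting. For Hölder exponents below one we have given upper bounds only. The construction of the constraints uses duality and compactness, and we do not address how to compute them efficiently.
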